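\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{mathptmx}
\usepackage[margin=1.1in]{geometry}

\newcommand{\tinytitle}[1]{\paragraph{#1}}
\newcommand{\eop}{\hbox{}\hfill{$\Box$}\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Red}{\textsc{Reduce}}

\begin{document}

\title{A Square-Root Law for Symbolic Perturbation\\ of Linear Decision Trees with Small Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm that has been analyzed only for inputs in general position can be run on every input, provided that its ties are broken by symbolic perturbation. Jacobs asked when this can be done without increasing the runtime. We study the question for algorithms that add, subtract and compare $n$ weights, and whose intermediate linear forms have polynomially bounded coefficients. The difficulty is that such an algorithm learns about the perturbation while it runs, and can steer towards a tie.

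We show that a random perturbation with $O(\sqrt{T\log n}+\log n)$ bits per weight breaks all ties with high probability, where $T$ is the number of comparisons. For near-linear algorithms this lowers the general overhead from about $n$, the cost of the lexicographic method, to about $\sqrt n$.

The exponent $1/2$ is optimal in the non-uniform decision tree model, among all schemes that break ties by attaching a tag to each number. For every $\epsilon>0$, tags of $n^{1/2-\epsilon}$ bits are needed already for algorithms with $n$ steps, with a coefficient bound whose degree depends on $\epsilon$. The upper bound also limits the precision needed for inexact computation on randomly perturbed inputs. With a larger exponent, still below $1$, it extends to polynomial tests that are affine in each of a fixed number of blocks of weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}

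Let $c\in\ZZ^n$ be nonzero, and draw $h$ uniformly from $\{1,\ldots,2^B\}^n$. Then $c\cdot h=0$ holds with probability at most $2^{-B}$.

Suppose now that an algorithm tests the signs of $T$ linear forms in its input $w$, and that we settle each tie $c\cdot w=0$ by the sign of $c\cdot h$. It is tempting to conclude that $B=O(\log T)$ bits settle all ties. This is wrong, because the form tested next depends on the earlier answers, and hence on $h$. The differencing method of Karmarkar and Karp~\cite{KK82}, for example, runs in near-linear time and turns $n$ random numbers from $[0,1]$ into a signed sum of size $n^{-\Theta(\log n)}$. On integers of logarithmic length it runs into a tie.

Two general remedies are available. One can take a union bound over the whole decision tree, which asks for $B=O(T)$. Or one can use the lexicographic method~\cite{Charnes52,DOW55} and carry the entire vector $c$ along with each number. Both make a linear time algorithm roughly quadratic.

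\tinytitle{Motivation.}
Jacobs~\cite{Jacobs09} showed that degenerate instances may be ignored in the analysis of any algorithm that breaks ties by symbolic perturbation, and that a perturbation exists for every algorithm. His existence theorem says nothing about cost. He asks in which situations an explicit perturbation comes without an increase in runtime, and what can be said about integer weights and inexact computation.

Cheap perturbations are known for particular problems, and for algorithms whose tests come from a fixed list of polynomial length (see Section~\ref{sec:summary}). Combinatorial algorithms often have no such list. The main example of~\cite{Jacobs09}, the Hu--Tucker algorithm, is modeled there by tests $c\cdot w$ with $c\in\{-1,0,1\}^n$, and there are $3^n$ of those. We ask what general position costs when nothing is known about an algorithm except the size of its coefficients and the length of its runs.

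\tinytitle{Our contribution.}
Consider algorithms that add and subtract weights, make $T$ sign tests, and keep all coefficients at most $M$ in absolute value.
\begin{itemize}
\item A random direction with
\[
2\sqrt{T\log(2M+1)}+O(\log(nTM))
\]
bits per entry breaks all ties with high probability (Theorem~\ref{thm:upper}). For $T,M\le n^{O(1)}$ the slowdown on a word RAM is $O(1+\sqrt{T/\log n})$. To our knowledge this is the first general bound that is polynomially smaller than $\min\{n,T\}$.
\item Every scheme that attaches a tag to each number needs $\Omega(\min\{n,\sqrt{T/\log T}\})$ bits per tag, even for $M=1$. If additions are counted as well, then algorithms with $\tau$ steps and $M=n^{O_\epsilon(1)}$ require $\min\{n,\sqrt\tau\}^{1-\epsilon}$ bits. Deterministic schemes need $n$ bits (Theorem~\ref{thm:lower}).
\item For polynomial tests with integer coefficients that are affine in each of $d$ blocks of weights, with $d$ fixed and $T,M\le n^{O(1)}$, a direction with $O(T^{1-2^{-d}}\log n)$ bits per entry suffices (Theorem~\ref{thm:blocks}).
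\end{itemize}
As in~\cite{Jacobs09}, an algorithm is an arbitrary tree. The randomized lower bounds use this non-uniformity, and they do not cover data structures with global memory. The upper bounds apply to ordinary programs as a special case.

\tinytitle{Paper organization.}
Section~\ref{sec:math} proves that a shallow linear decision tree cannot find an integer form with small coefficients and a tiny value at a random point. Section~\ref{sec:model} defines algorithms and tie breaking schemes. Section~\ref{sec:upper} derives the upper bounds, and Section~\ref{sec:example} applies the same estimate to number balancing. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:summary} discusses related work and what remains open.

\section{Mathematical background}
\label{sec:math}

Logarithms are to base $2$, and $n\ge2$, $T\ge1$, $M\geq 1$ are integers throughout.

Consider a rooted tree of depth at most $T$ in which each node has at most $\Delta$ children. Each node $u$ carries an event $K_u$ of positive probability. The event of the root is certain, and the events of the children of $u$ partition $K_u$ up to a set of probability zero. We are also given a finite set of \emph{targets} $c$, each with an event $F_c$, and every leaf names at most $T$ targets. The tree \emph{hits} if $F_c$ occurs for some target named by the leaf that is reached.

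Given $p>0$, call $c$ \emph{exposed} at $u$ if $\Pr[F_c\mid K_u]>p$. The first lemma replaces the union bound over all targets by one over the exposed targets.

\begin{lemma}
\label{lem:tree}
Let $0<\eta<1$, $E\ge1$ and $p=\eta^2/(2T^2\Delta E)$. Suppose that no target is exposed at the root, and that at most $E$ targets are exposed at each node $u$ with $\Pr[K_u]\ge\eta\Delta^{-T}$. Then the tree hits with probability at most $3\eta$.
\end{lemma}

\tinytitle{Proof.}
Call $u$ \emph{light} if $\Pr[K_u]<\eta\Delta^{-T}$. A path through a light node ends in a light leaf. There are at most $\Delta^T$ leaves, so this has probability at most $\eta$.

Put $\gamma=\eta/(T\Delta)$, and call a node $u$ with parent $v$ \emph{steep} if $\Pr[K_u]<\gamma\Pr[K_v]$. The probability of visiting a steep node is at most $T\Delta\gamma=\eta$.

The probability of a hit by a target that is not exposed at the leaf is at most $Tp$.

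Any remaining hit is by a target $c$ that becomes exposed for the first time at a node $u$ which is neither the root, nor light, nor steep. If $v$ is the parent of $u$, then
\[
\Pr[F_c\cap K_u]\le\Pr[F_c\cap K_v]\le p\Pr[K_v]\le (p/\gamma)\Pr[K_u].
\]
There are at most $E$ such targets for each $u$, and the probabilities of the non-root nodes add up to at most $T$. The total probability of a hit is therefore at most
\[
2\eta+Tp+TEp/\gamma\le 2\eta+2T^2\Delta Ep/\eta=3\eta .
\]
\eop

In a linear decision tree the events $K_u$ are convex. On a convex set, a linear form that is often tiny must be small everywhere. We include a proof of this standard fact.

\begin{lemma}
\label{lem:convex}
Let $K\subset\RR^n$ be bounded and convex with positive volume, and let $\mu,\delta>0$. If $|c\cdot x_0|>\delta$ for some $x_0\in K$, then $F=\{x\in K: |c\cdot x|\le\mu\}$ has at most a fraction $8n\mu/\delta$ of the volume of $K$.
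\end{lemma}

\tinytitle{Proof.}
For each integer $j$ with $0\le j\le\delta/(4n\mu)$, put $s_j=2j\mu/\delta\le1/(2n)$ and $F_j=(1-s_j)F+s_jx_0\subseteq K$. On $F_j$ the form $c\cdot x$ is within $\mu$ of $s_j\,c\cdot x_0$, so these sets are disjoint. There are at least $\delta/(4n\mu)$ of them. Each has at least half the volume of $F$, because $(1-s_j)^n\ge1/2$.
\eop

The following theorem places no restriction on the coefficients of the tests. Only the named forms have to be small.

\begin{theorem}
\label{thm:margin}
Let $x$ be uniform in a translate of $[0,1]^n$. Consider a decision tree of depth at most $T$ that tests signs of real affine functions of $x$. Let each leaf name at most $T$ nonzero vectors $c\in\ZZ^n$ with $\|c\|_\infty\le M$. For $0<\eta<1$ put
\begin{equation}
\label{eq:mu}
a=\sqrt{(T+\log(1/\eta))\log(2M+1)},\qquad \mu=\frac{\eta^2}{64\,nT^2\,4^{a}} .
\end{equation}
Then, with probability at least $1-3\eta$, every vector named by the leaf of $x$ satisfies $|c\cdot x|>\mu$.
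\end{theorem}

\tinytitle{Proof.}
Delete the nodes of probability zero. Each remaining node $u$ has at most $\Delta=2$ children, and the set $K_u$ of points reaching it is convex. Let $F_c$ be the event $|c\cdot x|\le\mu$. Put $E=2^a$ and $\delta=2^{-a-1}$. The value of $p$ in Lemma~\ref{lem:tree} is then $\eta^2/(4T^22^a)=8n\mu/\delta$.

Every target has a nonzero integer entry, so $\Pr[F_c]\le2\mu\le p$, and nothing is exposed at the root.

Let $\Pr[K_u]\ge\eta2^{-T}$, and let the targets exposed at $u$ span a space of dimension $r$. By Lemma~\ref{lem:convex}, each of them satisfies $|c\cdot x|\le\delta$ on all of $K_u$. Choose $r$ independent ones, and $r$ coordinates on which they form a nonsingular matrix. Its determinant is a nonzero integer. Fixing the other coordinates of $x$, we obtain $\Pr[K_u]\le(2\delta)^r=2^{-ar}$. Hence $r\le(T+\log(1/\eta))/a$.

The span projects injectively onto the chosen $r$ coordinates, so it contains at most $(2M+1)^r\le2^a=E$ targets. Lemma~\ref{lem:tree} completes the proof.
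\eop

\section{Additive algorithms and tie breaking schemes}
\label{sec:model}

We use the framework of~\cite{Jacobs09} and fix one problem structure. It has $n$ weights, ranging over $W=\RR^n$ or $W=\RR_{\ge0}^n$, and a set of feasible solutions whose costs are continuous in the weights. A \emph{null case} is a subset of $W$ with empty interior.

An \emph{additive algorithm} is a finite rooted tree operating on registers. Initially the registers hold $w_1,\ldots,w_n$ and $0$. An inner node either stores the sum or difference of two registers in a new register, or branches on the sign ($-1$, $0$ or $1$) of a register. Nodes of the second kind are \emph{tests}, and nodes of both kinds are \emph{steps}. Steps and tests are counted by their maximum number on a path. Each leaf returns a solution or reports failure.

Every register holds a form $c\cdot w$, where $c\in\ZZ^n$ is determined by the path. The \emph{height} of a register is $\|c\|_\infty$. The algorithm has height $M$ if no register has a larger height.

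\begin{definition}
A path from the root to a leaf is \emph{faithful at} $w$ if $w$ lies in the closure of an open set $U\subseteq W$ of inputs that all follow this path.
\end{definition}

Producing a faithful path is the purpose of symbolic perturbation. The reason is the following form of the robustness theorem of~\cite{Jacobs09}.

\begin{lemma}
\label{lem:robust}
Let $\phi$ be continuous. Suppose that on all inputs $w'$ outside a null case the algorithm returns, within $\tau$ steps, a feasible solution of cost at most $\phi(w')$. Then every path that is faithful at $w$ has at most $\tau$ steps and returns a feasible solution whose cost at $w$ is at most $\phi(w)$.
\end{lemma}

\tinytitle{Proof.}
The inputs outside the null case are dense in $U$, so a sequence of them converges to $w$. They all follow the given path, and the bound on the cost passes to the limit.
\eop

\begin{definition}
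A \emph{scheme with tags of $s$ bits} specifies a tag in $\{0,1\}^s$ for each initial register, two tables giving the tag of a sum and of a difference from the tags of the operands, and a table assigning a sign to each tag. When a tested register has value zero, the algorithm follows the sign of its tag.

The initial tags and the tables may be drawn from any joint distribution. It may depend on $w$ and on the size parameters of the algorithm, but not on the algorithm itself.
\end{definition}

The lexicographic method is the scheme whose tag is the vector $c$. Perturbation \emph{in direction} $h\in\ZZ^n$ is the scheme whose tag is the integer $c\cdot h$. It simulates the input $w+\alpha h$ for infinitesimal $\alpha>0$. The definition also covers several directions of decreasing priority, hash values, and any other sketch that can be composed under addition and subtraction.

\section{Short random directions}
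\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Consider an additive algorithm with $n$ weights, $T$ tests and height $M$. Let $w\in W$ and $0<\eta<1$. With $\mu$ as in~(\ref{eq:mu}), put
\[
B=\lceil\log(nM/\mu)\rceil=2\sqrt{T\log(2M+1)}+O(\log(nTM/\eta)).
\]
If $h$ is uniform in $\{1,\ldots,2^B\}^n$, then perturbation in direction $h$ produces a path that is faithful at $w$ with probability at least $1-3\eta$.
\end{theorem}

\tinytitle{Proof.}
At each test with $c\cdot w\ne0$, keep only the branch taken by $w$. At each other test, branch on the sign of $c\cdot x$, where $x$ is uniform in $(0,1]^n$. Let each leaf name the nonzero forms tested against $x$ on its path. By Theorem~\ref{thm:margin}, with probability at least $1-3\eta$ all of these satisfy $|c\cdot x|>\mu$.

The vector with entries $h_i=\lceil2^Bx_i\rceil$ has the required distribution, and $|c\cdot h-2^Bc\cdot x|\le nM\le2^B\mu$. So $c\cdot h$ has the same nonzero sign as $c\cdot x$ for every named form, and $h$ produces the same path as $x$.

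For all small $\alpha>0$, the point $w+\alpha h$ is interior to $W$ and follows this path, and no nonzero form tested on the path vanishes there. Hence a neighborhood of $w+\alpha h$ follows the path too.
\eop

\begin{corollary}
\label{cor:uses}
Consider an additive algorithm with $T,M\le n^{O(1)}$. Each of the following holds with probability at least $1-1/n$.
\begin{itemize}
\item[a)] \emph{Integer weights.} Let the algorithm be given as a program with runtime $\tau\ge n$ on a RAM with words of $\Theta(\log n)$ bits, and let the weights be integers of $O(\log n)$ bits. Using random words, a faithful path is computed in time $O(\tau(1+\sqrt{T/\log n}))$.
\item[b)] \emph{Inexact computation.} Let $w\in W$ and $\sigma>0$, and let $w'$ be uniform in $w+[0,\sigma]^n$. The exact path of $w'$ is determined by evaluating each test with absolute error $\sigma\,2^{-O(\sqrt{T\log n}+\log n)}$.
\end{itemize}
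\end{corollary}

\tinytitle{Proof.}
Take $\eta=1/(3n)$. In part a), each tag $c\cdot h$ occupies $O(1+\sqrt{T/\log n})$ words, and tags are generated, added and compared in time linear in that number.

For part b), apply Theorem~\ref{thm:margin} to $w'/\sigma$. Every nonzero form on the path has absolute value above $\sigma\mu$. So it suffices to evaluate with error below $\sigma\mu/2$, and to read results of absolute value below $\sigma\mu/2$ as zero.
\eop

\tinytitle{Polynomial tests.}
Split the weights into $d$ blocks. A polynomial is \emph{block-affine} if it is affine in each block when the other blocks are fixed. Sums of orientation determinants of points in $\RR^d$ are of this kind, with one block per coordinate. So are the cross-multiplied comparisons of cost-to-time ratios in fractional optimization, with $d=2$.

We will treat one block at a time. The tests then have coefficients that are too large for the rounding argument above, so we need a version of Theorem~\ref{thm:margin} that works directly on the grid.

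\begin{lemma}
\label{lem:grid}
Fix $C$. Let $n$ be large, $m\le n$, $T\le n^C$, and let $L$ be an integer with $\log n\le L\le n^C$. There is an integer $B=O(\sqrt{TL\log n}+L)$ with the following property.

Let $y$ be uniform in $\{1,\ldots,2^B\}^m$. Consider a tree of depth at most $T$ that tests signs of real affine functions of $y$. Let each leaf name at most $T$ nonzero affine functions whose coefficients, including the constant term, are integers of absolute value at most $2^L$. Then the probability that a function named by the leaf of $y$ vanishes at $y$ is at most $n^{-2}$.
\end{lemma}

\tinytitle{Proof.}
Put $N=2^B$ and $\eta=n^{-2}/4$. The value of $B$ chosen below is at most $n^{C+1}$ for large $n$, and we use this bound from the start.

The signs of a test $g$ on the grid are described by a feasible linear system in its coefficients, with constraints $g(y)\ge1$, $g(y)=0$ or $g(y)\le-1$. By Cramer's rule, we may therefore assume that $g$ has integer coefficients of absolute value at most $(m+1)!\,N^{m+1}$.

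For a parameter $\theta\in[0,1)$, let the \emph{type} of a number $z\neq0$ be the pair $(\sgn\, z,\lfloor\log|z|+\theta\rfloor)$, and give $0$ a type of its own. Refine the tree so that each test reveals the type of its value. Each node then has at most $\Delta=n^{O(1)}$ children. Define
\begin{gather*}
T'=\log(\Delta^T/\eta),\qquad r=\lceil\sqrt{T'/L}\,\rceil,\qquad E=(2^{L+1}+1)^r,\qquad p=\frac{\eta^2}{2T^2\Delta E},\\
\xi=\frac{\eta}{4(T+n)},\qquad R=\lceil1/(\xi p)\rceil,\qquad B=\lfloor T'/r+\log R\rfloor+1 .
\end{gather*}
As $T'=O(T\log n)$, the number $B$ has the claimed size. Moreover $2^{-T'}N^r>R^r$, and in particular $N>1/(\xi p)$.

Call $y$ \emph{stable} if each of its coordinates has distance at least $\xi N$ from $1$ and from $N$, and each test value on its path keeps its type when multiplied by any factor in $[1-\xi,1+\xi]$. For random $y$ and $\theta$, each coordinate and each test violates this with probability at most $4\xi$. So we can fix $\theta$ such that $y$ is unstable with probability at most $\eta$.

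For a target $f$, let $F_f$ be the event that $y$ is stable and $f(y)=0$. Since $\Pr[F_f]\le1/N\le p$, nothing is exposed at the root.

Let $u$ be a node with $\Pr[K_u]\ge2^{-T'}$, and let $J$ be a set of $r$ coordinates. For some values of the other coordinates, $K_u$ contains more than $R^r$ points. Two of them, $y'\ne y''$, are congruent modulo $R$. Thus $v_J=(y'-y'')/R$ is a nonzero integer vector supported on $J$, with $\|v_J\|_\infty\le N/R$.

Write $\bar g$ for the linear part of an affine function $g$. If $g$ is tested above $u$ and $y\in K_u$, then $g(y)$, $g(y')$ and $g(y'')$ have the same type. Hence $|\bar g\cdot v_J|\le|g(y)|/R$. For stable $y\in K_u$, it follows that $y+iv_J\in K_u$ for all integers $0\le i\le\xi R$.

If $\bar f\cdot v_J\ne0$, these translates of $F_f\cap K_u$ are disjoint, because $f$ takes a different value on each. Then $\Pr[F_f\mid K_u]\le1/(\xi R)\le p$. So the linear part of every exposed target is orthogonal to all the vectors $v_J$.

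The space of such linear parts has dimension less than $r$. Otherwise it would project onto $\RR^J$ for some $J$, which forces $v_J=0$. Allowing for the constant term, at most $E$ targets are exposed at $u$. By Lemma~\ref{lem:tree}, a named function vanishes with probability at most $\eta+3\eta=n^{-2}$.
\eop

For a polynomial test $v$, perturbation in direction $h$ follows the sign that $v(w+\alpha h)$ has for all small $\alpha>0$. Faithful paths and Lemma~\ref{lem:robust} keep their meaning.

\begin{theorem}
\label{thm:blocks}
Fix $d$ and $C$, let $n$ be large, and let $T,M\le n^C$. There are integers $B_j=O(T^{1-2^{-j}}\log n)$, $1\le j\le d$, with the following property.

Consider a decision tree of depth at most $T$ whose tests are block-affine for one partition of the weights into $d$ blocks, with integer coefficients of absolute value at most $M$. Draw the entries of $h$ independently, those of block $j$ uniformly from $\{1,\ldots,2^{B_j}\}$. Then, for each $w\in W$, perturbation in direction $h$ is faithful at $w$ with probability at least $1-1/n$.
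\end{theorem}

\tinytitle{Proof.}
Let $B_j$ be given by Lemma~\ref{lem:grid}, with $C+1$ in place of $C$, for
\[
L_j=\lceil\log(M(n+1)^d)\rceil+B_1+\cdots+B_{j-1}.
\]
By induction, $L_j=O(T^{1-2^{-(j-1)}}\log n)$ and $B_j=O(T^{1-2^{-j}}\log n)$. There are finitely many tests and directions, so a single $\alpha>0$ gives all the limiting signs.

For a nonzero test $v$, let $v^*$ be its homogeneous part of highest degree. If $v^*(h)\ne0$, then $v(w+\alpha h)$ is a nonzero polynomial in $\alpha$. If this holds for all nonzero tests on the path, then the path is faithful, as in the proof of Theorem~\ref{thm:upper}.

Otherwise $v^*(h)=0$ for some nonzero test on the path. Substitute the blocks of $h$ into $v^*$ in order. There is a first block $j$ after which $v^*$ has become the zero polynomial. We show that for each $j$ this happens with probability at most $n^{-2}$.

Condition on all blocks of $h$ except block $j$. The tests $v(w+\alpha h)$ become real affine functions of block $j$. For each nonzero test on a path, substitute blocks $1,\ldots,j-1$ into $v^*$. View the result as a polynomial in the later blocks, with coefficients that are affine functions of block $j$. If it is nonzero, let the leaf name one of its nonzero coefficients.

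The named functions have integer coefficients of absolute value at most $2^{L_j}$, and in the event under consideration one of them vanishes. Lemma~\ref{lem:grid} bounds its probability by $n^{-2}$. Finally, $d/n^2\le1/n$ for large $n$.
\eop

\section{An example}
\label{sec:example}

In \emph{number balancing} one is given $x\in[0,1]^n$ and looks for a nonzero $c\in\{-1,0,1\}^n$ with small discrepancy $|c\cdot x|$. If zero entries are forbidden, this is the problem PARTITION, which also opens~\cite{Jacobs09}. An algorithm for it is trying to come close to a tie, so it shows where the square root comes from.

With $k^2$ affine tests one can read $k$ bits of each of $k$ numbers. Two of the $2^k$ subset sums of the truncated numbers differ by at most $k/(2^k-1)$. Their difference gives discrepancy at most $3k2^{-k}$. Thus $T\le n^2$ tests suffice for discrepancy $2^{-\Omega(\sqrt T)}$. Theorem~\ref{thm:margin}, with $M=1$ and $\eta=1/(3n)$, shows that this simple method has the right exponent.

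\begin{corollary}
Let $x$ be uniform in $[0,1]^n$. A decision tree of depth $T$ with arbitrary real affine tests returns discrepancy at least $2^{-O(\sqrt T+\log n)}$ with probability at least $1-1/n$. For $\log^2n\le T\le n^2$ this is optimal up to the constant in the exponent.
\end{corollary}

In particular, $\Omega(n^2)$ tests are needed to find a partition of discrepancy $2^{-\Omega(n)}$, even on random inputs. This is an average-case, approximate counterpart of the bound of Dobkin and Lipton~\cite{DL78} for the knapsack problem.

The method just described does not prove that Theorem~\ref{thm:upper} is tight. Reading $k$ bits of a number requires coefficients of size $2^k$, whereas we need hard algorithms of small height.

\section{Proof of optimality}
\label{sec:lower}

Say that a scheme \emph{serves} a class of additive algorithms if, for each of them, it produces a faithful path at $w=0$ with probability at least $1/2$.

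\begin{theorem}
\label{thm:lower}
Consider a scheme with tags of $s$ bits for algorithms with $n$ weights.
\begin{itemize}
\item[a)] If it serves all algorithms of height $1$ with $T$ tests, then $s=\Omega(\min\{n,\sqrt{T/\log T}\})$.
\item[b)] For every $0<\epsilon<1$ there is a constant $C$ such that the following holds once $\min\{n,\sqrt\tau\}$ is large enough. If the scheme serves all algorithms of height $n^C$ with $\tau$ steps, then $s\ge\min\{n,\sqrt\tau\}^{1-\epsilon}$.
\item[c)] If it is deterministic and serves all algorithms of height $1$ with $2n+4$ steps, then $s\ge n$.
\end{itemize}
\end{theorem}

Part a) will follow from a known construction of decision trees. Those trees spend many additions on each test, so they do not give the exponent $1/2$ for the runtime. Part b) needs the new construction in the next lemma.

Call an input \emph{generic} if no nonzero integer form vanishes on it. Every faithful path is followed by a generic input. A \emph{chain} is a sequence of registers whose values satisfy $r_i\ge2r_{i+1}$ and are all positive.

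\begin{lemma}
\label{lem:chain}
For every $\epsilon>0$ there is a constant $C$ such that for all large $k$ there is an additive algorithm with at most $k^{1+\epsilon}$ weights, at most $k^{2+\epsilon}$ steps and height $k^C$ that computes a chain of length $k$ on every generic input.
\end{lemma}

\tinytitle{Proof.}
Repeatedly subtracting the largest number from the other large ones produces a chain, but it may double the height each time. We do this only for a logarithmic number of iterations. Then we use what has been learned to build new small values from registers of low height.

\emph{Parameters.} Fix an integer $t>1/\epsilon$. Put $q=\lceil k^{1/t}\rceil$ and $\lambda=\lceil(t+1)\log q\rceil$, and define
\[
e_j=3\lambda(q\lambda)^j,\qquad g_0=3\lambda,\qquad g_{j+1}=q(g_j-\lambda),\qquad n_0=2e_t,\qquad m^*=\lambda^tn_0 .
\]
By induction $g_j\ge\lambda(q^j+2)$, so $g_t\ge k$. Also $n_0>e_0+\cdots+e_t$. For large $k$,
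\begin{equation}
\label{eq:room}
2m^*+3=12\lambda^{2t+1}q^t+3\le q^{t+1}\le2^\lambda .
\end{equation}
A \emph{signed sum} is a linear combination with coefficients in $\{-1,0,1\}$. The \emph{rank} of a list of registers is the rank of their linear forms.

For $0\le j\le t$ we describe a procedure $\Red_j$. It receives a list $Y=(y_1,\ldots,y_m)$ of registers, with $m\le\lambda^{t-j}n_0$ and rank greater than $e_0+\cdots+e_j$. It determines
\begin{itemize}
\item[(i)] a chain $r_1,\ldots,r_{g_j}$ with $r_1\le\max_i|y_i|$, and
\item[(ii)] at most $e_j$ forms, called \emph{generators}, and for each $y_i$ a signed sum of the generators whose value is within $r_{g_j}/2$ of $y_i$.
\end{itemize}
All choices depend only on the outcomes of earlier tests, so they are built into the tree and cost no steps. The inequalities hold for every generic input with these outcomes. As soon as the outcomes are impossible for generic inputs, the algorithm stops. The desired algorithm is $\Red_t$, applied to $n_0$ weights.

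\emph{Level $0$.} Repeat the following $3\lambda$ times on a copy of $Y$. Replace each entry by its absolute value. Find the largest entry $r$ and append it to the chain. Replace each entry $y$ with $2y>r$ by $y-r$.

An iteration lowers the rank by at most one. So the list always contains a nonzero form, and $r>0$ on generic inputs. After the iteration all entries have absolute value at most $r/2$, which gives (i). Each original entry equals, up to sign, its final value plus a signed sum of the chain. So (ii) holds with the chain as generators. The procedure takes $O(\lambda m)$ steps and multiplies heights by at most $2^{3\lambda+2}$.

\emph{Level $j+1$.} Put $e=e_{j+1}=q\lambda e_j$. Let $\mathcal X$ be the set of vectors in $\{0,1\}^m$ with at most $e+1$ ones. We maintain a chain, initially empty, and a partition of $\mathcal X$, initially with one class. Let $D$ be the set of differences of two vectors from the same class. There are $q$ rounds, and after round $i\ge1$ the following invariant holds.
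\begin{quote}
There are at most $2^{i\lambda e_j}$ classes, and $|z\cdot Y|\le\rho/2$ for all $z\in D$, where $\rho$ is the last element of the chain.
\end{quote}
In particular there are never more than $2^e$ classes. This has the following consequence.
\begin{quote}
$(*)$ There is a set $J$ of at most $e$ indices such that for each index $l\notin J$ some $z\in D$ has $z_l=1$ and support in $J\cup\{l\}$.
\end{quote}
To see this, take $J$ maximal among the sets that contain the support of no nonzero member of $D$. If $J$ contained $e+1$ indices, two of their $2^{e+1}$ subsets would share a class, which is impossible. The existence of $z$ follows from maximality and from $D=-D$.

A round starts by choosing a set $Z$ of at most $\lambda m$ vectors such that every member of $D$ is a signed sum of $Z$. In the first round, $Z$ consists of the unit vectors. In later rounds, $Z$ is a maximal subset of $D$ with no nontrivial vanishing signed sum, and maximality gives the required property. To bound its size, suppose that it contained $\lambda m+1$ vectors. Their $2^{\lambda m+1}$ subset sums would be distinct, but by~(\ref{eq:room}) they lie in a set of size $(2\lambda m+3)^m\le2^{\lambda m}$.

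Compute the registers $z\cdot Y$ for $z\in Z$ directly from $Y$, with at most $2e+2$ steps each. By $(*)$, their rank is at least the rank of $Y$ minus $e$. So we may call $\Red_j$ on them.

Let $r_1,\ldots,r_{g_j}$ be the chain that is returned. We have $r_1\le\max_i|y_i|$ in the first round, and $r_1\le\rho/2$ in later rounds by the invariant. Append $r_1,\ldots,r_{g_j-\lambda}$ to our chain. Its new last element satisfies $\rho\ge2^\lambda r_{g_j}$.

To refine the partition, fix a representative $X_0$ of each class. For $X$ in that class, $X-X_0$ is a signed sum of $Z$. By (ii), the value $(X-X_0)\cdot Y$ is within $|Z|r_{g_j}/2$ of an integer combination of the returned generators, with coefficients of absolute value at most $|Z|$. Fix one such combination for each $X$, and split the class according to its coefficients.

By~(\ref{eq:room}), each class splits into at most $(2|Z|+1)^{e_j}\le2^{\lambda e_j}$ parts. For $X$ and $X'$ in the same part,
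\[
|(X-X')\cdot Y|\le|Z|\,r_{g_j}\le2^{\lambda-1}r_{g_j}\le\rho/2 .
\]
This establishes the invariant.

After $q$ rounds the chain has length $q(g_j-\lambda)=g_{j+1}$, which gives (i). Apply $(*)$ once more, and take the $y_l$ with $l\in J$ as generators. The invariant then gives (ii).

\emph{Cost.} There are $q^{t-j}$ calls at level $j$. A call at level $j\ge1$ takes $O(qe_jm^*)$ steps outside its subcalls, and a call at level $0$ takes $O(\lambda m^*)$ steps. The total is $O(q^{2t+1}\lambda^{3t+2})$, which is at most $k^{2+\epsilon}$ for large $k$. Likewise $n_0\le k^{1+\epsilon}$.

Every round builds its registers from the list $Y$ that the call received, so heights do not accumulate from round to round. Passing down one level multiplies them by at most $2e_t+2\le2^\lambda$. The height is therefore at most $2^{(t+3)\lambda+2}=k^{O(t)}$.
\eop

\tinytitle{Proof of Theorem~\ref{thm:lower}.}
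For parts a) and b) we construct algorithms $A_X$, one for each $X\subseteq\{1,\ldots,k\}$. On every generic input, $A_X$ returns $X$. Moreover, once the random choices of the scheme are fixed, the result at $w=0$ depends on $X$ only through the tag of a single register $u$.

For each choice of the scheme, at most $2^s$ of these algorithms therefore follow a faithful path. Averaging gives $2^{s-k}\ge1/2$, that is, $s\ge k-1$.

a) Kane, Lovett and Moran~\cite{KLM19} proved the following. For every $H\subseteq\{-1,0,1\}^m$ with $m,|H|\geq 2$ there is a decision tree of depth $O(m\log m\log|H|)$ that determines, for each $z\in\RR^m$, the signs of all $c\cdot z$ with $c\in H$. It uses only tests $c\cdot z$ and $(c-c')\cdot z$ with $c,c'\in H$.

Apply this with $z=(w_1,\ldots,w_k,u)$ and the $2^k$ forms $\sum_{i\in I}w_i-u$, where $I\subseteq\{1,\ldots,k\}$. The algorithm $A_X$ computes $u=\sum_{i\in X}w_i$ and then runs the tree. If exactly one of the $2^k$ forms is reported to vanish, it returns the corresponding set $I$. On generic inputs this set is $X$.

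Each test is a difference of two subset sums, so the height is $1$. There are $O(k^2\log k)$ tests, and we can take $k=\Omega(\min\{n,\sqrt{T/\log T}\})$.

b) Put $\nu=\min\{n,\sqrt\tau\}$ and $k=\lceil\nu^{1-\epsilon}\rceil+1$. The algorithm $A_X$ first computes a chain $r_1,\ldots,r_{k+1}$ by Lemma~\ref{lem:chain}, which does not involve $X$. It then computes $u=r_{k+1}+\sum_{i\in X}r_i$. Finally, for $i=1,\ldots,k$ it tests $u-r_i$. If the sign is positive, it outputs $i$ and replaces $u$ by $u-r_i$.

Since $r_i>\sum_{j>i}r_j$, the output on generic inputs is $X$. For large $\nu$ the algorithm uses at most $(k+1)^{1+\epsilon}\le n$ weights and at most $(k+1)^{2+\epsilon}+O(k)\le\tau$ steps. Its height is polynomial in $k$.

c) If $s<n$, two different subsets of the weights have sums $u$ and $u'$ with the same tag. Then $u-u'$ and $u'-u$ receive the same tag, and hence the same sign. No generic input follows such a path.
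\eop

For a single direction, it does not even help to know the algorithm in advance. Let $W=\RR^n$, run the algorithm of Lemma~\ref{lem:chain} at $w=0$ in a direction $h\in\ZZ^n$, and test $r_k$ at the end. If no nonzero tested form vanishes at $h$, then $h$ is a limit of generic inputs that follow the same path. Hence $r_1\ge2^{k-1}r_k\ge2^{k-1}$ at $h$, and some entry of $h$ has at least $k-O(\log k)$ bits.

\section{Summary, discussion of related and future work}
\label{sec:summary}

For additive algorithms of polynomial height, the tag length needed to simulate general position is the square root of the number of tests, capped at $n$, up to logarithmic factors. A single random direction attains this bound. The exponent is the same when all steps are counted. So no tag scheme is free of charge for all such algorithms, but for near-linear ones the overhead is polynomially smaller than that of the lexicographic method.

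\tinytitle{Generalizations.}
The proof of Theorem~\ref{thm:upper} is unchanged if the tests have arbitrary real constant terms, since these do not affect the tags. Randomized algorithms with at most $T$ tests are covered by fixing their coins.

The failures in parts a) and b) of Theorem~\ref{thm:lower} are wrong outputs. These bounds therefore remain valid if a scheme is only required to return the result that the algorithm gives on all generic inputs.

\tinytitle{Discussion of related results.}
Lexicographic perturbation goes back to Charnes~\cite{Charnes52} and to Dantzig, Orden and Wolfe~\cite{DOW55}. Its geometric versions are due to Edelsbrunner and M\"ucke~\cite{EM90} and to Yap~\cite{Yap90}. Random directions were studied by Emiris and Canny~\cite{EC95} and by Seidel~\cite{Seidel98}, and pseudorandom ones by Irving and Green~\cite{IG13}. The scheme in Theorem~\ref{thm:upper} is therefore an old one, and our contribution is its analysis against adaptive tests.

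Corollary~\ref{cor:uses}b) is a form of controlled perturbation~\cite{HS98}. Erickson, van der Hoog and Miltzow~\cite{EHM20} show that logarithmic precision suffices on smoothed inputs if the algorithm has few test polynomials, of low degree. Our bound is larger, but it does not limit the number of different tests in the tree.

The isolation lemma~\cite{MVV87} and the winner gap of Beier and V\"ocking~\cite{BV06} handle exponentially many solutions with logarithmically many bits. They make the optimum unique, and do not address the other ties that an algorithm may meet. Cheap deterministic tie breaking is known for particular problems, such as shortest paths and flows on surfaces~\cite{CCE13,EFL18}. The implicit perturbation of~\cite{Jacobs09} is free whenever it applies. Theorem~\ref{thm:lower} shows that no tag scheme matches these results for all additive algorithms at once.

Several ideas in the proofs have predecessors. Bounding the rank of the forms that are biased on a large set is in the spirit of Chang's lemma~\cite{Chang02}, and maximal sets without vanishing signed sums are a standard tool in the same area. The congruence argument in Lemma~\ref{lem:grid} is the classical one from the geometry of numbers. Part a) of Theorem~\ref{thm:lower} rests on the trees of~\cite{KLM19}. Hardt and Woodruff~\cite{HW13} showed that adaptive queries defeat linear sketches, and a square-root overhead also appears in robust streaming through differential privacy~\cite{HKMMS20}. That work returns approximate answers, whereas all our answers must agree exactly with one input.

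\tinytitle{Directions for future work.}
The algorithms in parts a) and b) of Theorem~\ref{thm:lower} choose their tests by unbounded computation. A polynomial time program that meets an unbroken tie has found a short integer relation among random numbers, which is believed to be hard already for numbers of $n^\epsilon$ bits~\cite{Ajtai96,IN96}. So we do not expect these lower bounds to hold for uniform programs. Can Theorem~\ref{thm:upper} be improved for them without a hardness assumption?

Two further gaps remain. We have no lower bound against data structures that inspect the whole history of a computation. And we do not know whether Theorem~\ref{thm:blocks} is tight for $d\ge2$, or whether a bound $T^{1-\Omega(1)}$ holds for all tests of bounded degree.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\small

\bibitem{Ajtai96} M.~Ajtai. Generating hard instances of lattice problems. In \emph{Proc.\ STOC}, 1996.

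\bibitem{BV06} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J.\ Comput.} 35, 2006.

\bibitem{CCE13} S.~Cabello, E.~W.~Chambers and J.~Erickson. Multiple-source shortest paths in embedded graphs. \emph{SIAM J.\ Comput.} 42, 2013. arXiv:1202.0314.

\bibitem{Chang02} M.-C.~Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math.\ J.} 113, 2002.

\bibitem{Charnes52} A.~Charnes. Optimality and degeneracy in linear programming. \emph{Econometrica} 20, 1952.

\bibitem{DOW55} G.~B.~Dantzig, A.~Orden and P.~Wolfe. The generalized simplex method for minimizing a linear form under linear inequality restraints. \emph{Pacific J.\ Math.} 5, 1955.

\bibitem{DL78} D.~Dobkin and R.~J.~Lipton. A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem. \emph{J.\ Comput.\ System Sci.} 16, 1978.

\bibitem{EM90} H.~Edelsbrunner and E.~P.~M\"ucke. Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms. \emph{ACM Trans.\ Graphics} 9, 1990.

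\bibitem{EC95} I.~Z.~Emiris and J.~F.~Canny. A general approach to removing degeneracies. \emph{SIAM J.\ Comput.} 24, 1995.

\bibitem{EFL18} J.~Erickson, K.~Fox and L.~Lkhamsuren. Holiest minimum-cost paths and flows in surface graphs. In \emph{Proc.\ STOC}, 2018. arXiv:1804.01045.

\bibitem{EHM20} J.~Erickson, I.~van der Hoog and T.~Miltzow. Smoothing the gap between NP and $\exists\RR$. In \emph{Proc.\ FOCS}, 2020. arXiv:1912.02278.

\bibitem{HS98} D.~Halperin and C.~R.~Shelton. A perturbation scheme for spherical arrangements with application to molecular modeling. \emph{Comput.\ Geom.} 10, 1998.

\bibitem{HW13} M.~Hardt and D.~P.~Woodruff. How robust are linear sketches to adaptive inputs? In \emph{Proc.\ STOC}, 2013.

\bibitem{HKMMS20} A.~Hassidim, H.~Kaplan, Y.~Mansour, Y.~Matias and U.~Stemmer. Adversarially robust streaming algorithms via differential privacy. In \emph{Proc.\ NeurIPS}, 2020.

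\bibitem{IN96} R.~Impagliazzo and M.~Naor. Efficient cryptographic schemes provably as secure as subset sum. \emph{J.\ Cryptology} 9, 1996.

\bibitem{IG13} G.~Irving and F.~Green. A deterministic pseudorandom perturbation scheme for arbitrary polynomial predicates. arXiv:1308.1986, 2013.

\bibitem{Jacobs09} T.~Jacobs. Simpler proofs by symbolic perturbation. arXiv:0910.1387, 2009.

\bibitem{KLM19} D.~M.~Kane, S.~Lovett and S.~Moran. Near-optimal linear decision trees for $k$-SUM and related problems. \emph{J.\ ACM} 66, 2019.

\bibitem{KK82} N.~Karmarkar and R.~M.~Karp. The differencing method of set partitioning. Technical report, University of California, Berkeley, 1982.

\bibitem{MVV87} K.~Mulmuley, U.~V.~Vazirani and V.~V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 1987.

\bibitem{Seidel98} R.~Seidel. The nature and meaning of perturbations in geometric computing. \emph{Discrete Comput.\ Geom.} 19, 1998.

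\bibitem{Yap90} C.-K.~Yap. Symbolic treatment of geometric degeneracies. \emph{J.\ Symbolic Comput.} 10, 1990.

\end{thebibliography}

\end{document}
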